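# Semi-Global and Global Practical Extremum Seeking for Antenna Pointing via Memoryless Torque Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a torque-driven two-axis antenna whose controller measures only the value of an unknown cost. Wang, Ashrafiuon and Nersesov (2025) multiply this value by fast periodic signals and state local practical stability of the optimum for separable costs. We show that their averaged system lacks a centrifugal torque, so that with fixed gains the optimum is generically not practically stable. We then obtain a stronger conclusion for the same law by raising the elevation gain with the dither frequency. The pointing error decays exponentially to an arbitrarily small residual, at a rate independent of that residual, from arbitrarily large bounded sets in gain-normalized variables. This holds for a class of nonseparable costs that contains all smooth, positive, strongly convex ones. For the original model we require a small azimuth gain. If the gimbal constraint is enforced, any azimuth gain is allowed, and large gains also attenuate arbitrary bounded disturbance torques. Finally, a bounded phase-modulated law, tuned from bounds on the plant and the cost, gives global practical stability for every smooth, positive, radially unbounded cost with one critical point.

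## 1. Introduction

A directional antenna is useful only while it points at its source. Conventional pointing servos track a commanded attitude (Gawronski, 2007). When the direction of the source is unknown there is no such command, and the received power itself must guide the antenna.

Extremum seeking addresses this situation. Its main forms rest on classical averaging (Krstić and Wang, 2000), on Lie brackets (Dürr et al., 2013), and, for mechanical systems, on symmetric products (Bullo, 2002; Suttner, 2023). Semi-global results are usually paid for by slow convergence (Tan et al., 2006). Global results are available for static maps with bounded Hessian (Abdelgalil and Poveda, 2024).

Vibrating a mechanical system produces a mean inertial force (Baillieul, 1993; Bullo, 2002). The sufficient conditions of Suttner (2023) require that a constant combination of inputs cancel this force and that the gains match the kinetic-energy metric. Both conditions fail for an antenna whose azimuth inertia depends on elevation. Remark 4 of that paper suggests large gains as a remedy for drift forces and leaves the question open. Later designs, all with controller states, treat undamped systems on Lie groups (Suttner and Krstić, 2023), forces quadratic in velocity (Elgohary and Eisa, 2025), and torque-steered vehicles in radial fields (Wang, 2026).

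The closest work is Wang et al. (2025). Their Proposition 4 asserts local practical stability of the optimum under a memoryless law, for separable costs with bounded Hessian and a small azimuth gain $k_2$.

This paper makes three contributions. All concern smooth positive costs whose only critical point is the global minimizer, and none assumes separability.

(i) We determine what that law does for arbitrary fixed gains. It locally minimizes an explicit distorted cost, so the cited proposition fails as stated. For radially unbounded costs, suitably small gains give semi-global practical convergence (Theorem 1).

(ii) Our main result (Theorem 2) shows that a large elevation gain $k_1$ suppresses the bias without reducing the exponential rate. It holds locally for every $k_2$ if the minimum is nondegenerate. It holds semi-globally if, in addition, the cost is radially unbounded and each elevation cut has a single, nondegenerate critical point. For the original model, the semi-global statement needs a small $k_2$. For the gimbal model, it holds uniformly in $k_2$ bounded away from zero and yields attenuation of bounded disturbances of any size.

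(iii) For radially unbounded costs, a different memoryless law with bounded torque achieves global practical stability for a class of damped mechanical systems that contains both models (Theorem 3). Its tuning depends on bounds on the plant and the cost, but not on the initial state.

Section 2 introduces the models and stability notions, Section 3 contains the results and proofs, Section 4 evaluates the bias in an example, and Section 5 concludes.

## 2. Problem Statement and Preliminaries

*Notation:* We write $\partial_i=\partial/\partial\theta_i$, and a prime denotes the derivative of a function of one variable. The letters $c,C$ denote positive constants that may change between occurrences. The relation $f\asymp g$ means $cg\le f\le Cg$. Derivatives of norms and square roots are understood as upper right derivatives.

### 2.1 Modeling of the Antenna Pointing System

Let $\theta=(\theta_1,\theta_2)\in\mathbb R^2$ be the elevation and azimuth. *Model E* is the Euler-equation model of Wang et al. (2025):

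$$
\dot\theta=J\omega,\qquad I\dot\omega+\omega\times I\omega+D\omega=J^\top\tau,\qquad
J=\begin{bmatrix}0&1&0\\-\sin\theta_1&0&\cos\theta_1\end{bmatrix}, \tag{1}
$$

where $\omega\in\mathbb R^3$, $I=\operatorname{diag}(I_x,I_y,I_z)>0$ and $D=\operatorname{diag}(d_2,d_1,d_2)>0$.

A rigid gimbal also imposes $\omega=J^\top\dot\theta$, which (1) does not preserve in general. Imposing this relation and multiplying the torque balance by $J$ gives *Model G*:

$$
I_y\ddot\theta_1-\tfrac12m'\dot\theta_2^2+d_1\dot\theta_1=\tau_1,\qquad
\tfrac{d}{dt}(m\dot\theta_2)+d_2\dot\theta_2=\tau_2, \tag{2}
$$

where $m(\theta_1)=I_x\sin^2\theta_1+I_z\cos^2\theta_1$.

We treat both models. With $r_1=1/I_y$ and $p=I_y\dot\theta_1$, they take the common form

$$
\begin{aligned}
\dot\theta_1&=r_1p,& \dot p&=-d_1r_1p-\tfrac12\ell^\top Q\ell+\tau_1,\\
\dot\theta_2&=b^\top R\ell,& \dot\ell&=\dot\theta_1A\ell-d_2R\ell+b\tau_2,
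\end{aligned} \tag{3}
$$

where $Q=R'+RA+A^\top R$. For Model G, $\ell=m\dot\theta_2$, $R=1/m$, $b=1$ and $A=0$. For Model E, $\ell=(I_x\omega_x,I_z\omega_z)$ and

$$
R=\begin{bmatrix}1/I_x&0\\0&1/I_z\end{bmatrix},\quad
b=\begin{bmatrix}-\sin\theta_1\\ \cos\theta_1\end{bmatrix},\quad
A=\begin{bmatrix}0&I_y/I_z-1\\1-I_y/I_x&0\end{bmatrix}.
$$

Set $r(\theta_1)=b^\top Rb>0$. In both models $b^\top Qb=r'$, and $r'$ vanishes exactly when $(I_x-I_z)\sin2\theta_1=0$. The kinetic energy $\mathcal E=\frac12(r_1p^2+\ell^\top R\ell)$ satisfies

$$
\dot{\mathcal E}=-d_1\dot\theta_1^2-d_2|R\ell|^2+\tau^\top\dot\theta. \tag{4}
$$

### 2.2 Problem Statement

The controller measures only a cost $h(\theta(t))$, which decreases as the received power increases. Each result specifies which of the following assumptions it uses.

**Assumption 1.** The function $h$ is smooth and positive. It has exactly one critical point $\theta_*$, which is its global minimizer. We write $h_*=h(\theta_*)$.

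**Assumption 2.** The function $h$ is radially unbounded.

**Assumption 3.** The matrix $H=\nabla^2h(\theta_*)$ is positive definite.

**Assumption 4.** At every point where $\partial_1h=0$, one has $\partial_1^2h>0$.

**Remark 1.** Every smooth, positive, strongly convex cost satisfies Assumptions 1–4. An example is the logarithmic loss of a tilted elliptical Gaussian beam, plus a positive constant, which is not separable. Assumption 1 is taken from Wang et al. (2025). Assumption 3 is implicit there, since their Lyapunov function involves the inverse of the smallest Hessian eigenvalue. For separable costs, Assumptions 1 and 3 imply Assumption 4.

### 2.3 Practical Stability

Consider a family $\dot x=f^\varepsilon(t,x)$ and a neighborhood $S$ of a point $x_*$.

**Definition 1** (Dürr et al., 2013). The point $x_*$ is *$S$-practically uniformly asymptotically stable* ($S$-PUAS) if the following hold uniformly in $t_0$.

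(i) *Practical stability.* For each $\delta>0$ there is $\rho>0$ such that, for all small $\varepsilon$, $|x(t_0)-x_*|\le\rho$ implies $|x(t)-x_*|\le\delta$ for $t\ge t_0$.

(ii) *Practical attractivity.* For all $\rho,\delta>0$ there are $\rho',T_1$ such that, for all small $\varepsilon$, solutions with $x(t_0)\in S$ and $|x(t_0)-x_*|\le\rho$ satisfy $|x(t)-x_*|\le\rho'$ for $t\ge t_0$ and $|x(t)-x_*|\le\delta$ for $t\ge t_0+T_1$.

It is *locally PUAS* if this holds for some $S$.

**Proposition 1** (Khalil, 2002, Ch. 10; Moreau and Aeyels, 2000; Suttner, 2023, Prop. 1). *Let $f(s,x)$ and $\partial_xf(s,x)$ be continuous and periodic in $s$, and let $\bar f$ be the mean of $f$.*

*(a) Suppose the solutions of $\dot x=\bar f(x)$ from a compact set exist for a time $T_1$. As $\varepsilon\to0$, the solutions of $\dot x=f(t/\varepsilon,x)$ with the same initial values converge to them on $[t_0,t_0+T_1]$, uniformly in $t$, $t_0$ and the initial value.*

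*(b) Each asymptotically stable equilibrium of $\bar f$ is locally PUAS for $\dot x=f(t/\varepsilon,x)$.*

## 3. Main Results

### 3.1 Control Law

Let $u_1,u_2$ be continuous zero-mean signals with a common period. Assume that their zero-mean antiderivatives satisfy $\langle U_1^2\rangle=\langle U_2^2\rangle=\frac12$ and $\langle U_1U_2\rangle=0$, where $\langle\cdot\rangle$ is the mean over a period. The law of Wang et al. (2025) is

$$
\tau_i=\frac{k_i}{\varepsilon}\,u_i\!\left(\frac t\varepsilon\right)h(\theta),\qquad i=1,2. \tag{5}
$$

We use the variables $x=(\theta-\theta_*,q,v)$, where

$$
q=\frac p{k_1}-U_1(t/\varepsilon)\,h,\qquad v=\frac\ell{k_2}-U_2(t/\varepsilon)\,h\,b. \tag{6}
$$

For Model E, $k_1q$ and $k_2v$ are the components of $I\tilde\omega$, where $\tilde\omega$ is the shifted velocity of that paper. For fixed gains, the two choices of variables therefore give the same stability notions.

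### 3.2 Averaging Analysis

Put $\hat q=q+U_1h$ and $\hat v=v+U_2hb$. The closed loop is exactly

$$
\begin{aligned}
\dot\theta_1&=k_1r_1\hat q,&
\dot q&=-d_1r_1\hat q-\frac{k_2^2}{2k_1}\hat v^\top Q\hat v-U_1\dot h,\\
\dot\theta_2&=k_2b^\top R\hat v,&
\dot v&=k_1r_1\hat q\,(A\hat v-U_2hb')-d_2R\hat v-U_2\dot h\,b,
\end{aligned} \tag{7}
$$

with $\dot h=k_1r_1\hat q\,\partial_1h+k_2b^\top R\hat v\,\partial_2h$. Write it as $\dot x=f(t/\varepsilon,x)$.

Let $w=h^2/4$ and $w_*=w(\theta_*)$. Orthogonality of $U_1$ and $U_2$ gives

$$
\langle U_1\dot h\rangle=k_1r_1\partial_1w,\qquad
\langle U_2\dot h\rangle=k_2r\,\partial_2w,
$$

$$
\langle\hat v^\top Q\hat v\rangle=v^\top Qv+2r'w,\qquad
\langle\hat q(A\hat v-U_2hb')\rangle=qAv.
$$

The averaged system is therefore

$$
\begin{aligned}
\dot\theta_1&=k_1r_1q,&
\dot q&=-d_1r_1q-k_1r_1\partial_1w-\frac{k_2^2}{k_1}\Big(r'w+\tfrac12v^\top Qv\Big),\\
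\dot\theta_2&=k_2b^\top Rv,&
\dot v&=k_1r_1qAv-d_2Rv-k_2r\,\partial_2w\,b.
\end{aligned} \tag{8}
$$

The elevation torque $-k_2^2r'w$ is the mean centrifugal effect of the azimuth dither. It is absent from the averaged system of Wang et al. (2025), whose symmetric product omits the contribution of $\omega\times I\omega$. Since $w_*>0$, it persists at the optimum unless $r'(\theta_{1*})=0$.

### 3.3 Stability Analysis

We first treat fixed gains. Define

$$
\kappa=\frac{I_yk_2^2}{k_1^2},\qquad \Phi_\kappa(\theta)=h(\theta)\,e^{\kappa r(\theta_1)/2},
$$

$$
N=\frac{v^\top Rv}{2r},\qquad K=\tfrac12q^2+N,\qquad V=e^{\kappa r}(K+w).
$$

Along (8),

$$
\begin{aligned}
q\dot q&=-d_1r_1q^2-\dot\theta_1\big(\partial_1w+\kappa r'w+\tfrac\kappa2v^\top Qv\big),\\
\dot N&=-\frac{d_2}{r}|Rv|^2-\dot\theta_2\,\partial_2w+\dot\theta_1\Big(\frac{v^\top Qv}{2r}-\frac{r'}rN\Big).
\end{aligned}
$$

The gradient terms cancel against $\dot w$ whether or not $h$ is separable, and the factor $e^{\kappa r}$ cancels the term $\kappa r'w$. Thus

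$$
e^{-\kappa r}\dot V=-d_1r_1q^2-\frac{d_2}r|Rv|^2
+\dot\theta_1\Big[\Big(\frac1r-\kappa\Big)\frac{v^\top Qv}2-\frac{r'}rN+\kappa r'K\Big]. \tag{9}
$$

With constants depending only on the plant, it follows that

$$
\dot V\le-e^{\kappa r}\big(c-C(1+\kappa)k_1|q|\big)K. \tag{10}
$$

A solution of (8) that stays in $\{K=0\}$ is an equilibrium with $\partial_1w+\kappa r'w=0$ and $\partial_2w=0$. These equations say that $\nabla\Phi_\kappa=0$.

**Theorem 1.** *Consider either model with the law (5), under Assumption 1.*

*(i) If $(I_x-I_z)\sin2\theta_{1*}\ne0$, then for all fixed $k_1,k_2>0$ the point $x=0$ is not practically stable.*

*(ii) Let $k_1,k_2>0$ be arbitrary. If $\theta^\circ$ is a local minimizer and an isolated critical point of $\Phi_\kappa$, then $(\theta,q,v)=(\theta^\circ,0,0)$ is locally PUAS. Under Assumption 3 and for small $\kappa$, there is such a point with*

$$
\theta^\circ=\theta_*-\tfrac12\kappa\,h_*\,r'(\theta_{1*})\,H^{-1}[1\ \ 0]^\top+O(\kappa^2).
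$$

*(iii) Let Assumption 2 hold, and take $k_1=\mu$, $k_2=\mu^2$. Given $\rho,\delta>0$, for each sufficiently small $\mu$ there are $\varepsilon_0,T_1>0$ such that, for $\varepsilon\le\varepsilon_0$,*

$$
|(\theta-\theta_*,p,\ell)(t_0)|\le\rho\ \Longrightarrow\ |(\theta-\theta_*,p,\ell)(t)|\le\delta\quad\text{for all }t\ge t_0+T_1.
$$

**Proof.** (i) The solution of (8) from $x=0$ has $\ddot\theta_1(0)=-k_2^2r_1r'(\theta_{1*})w_*\ne0$. Hence $|x(t_1)|=2\delta>0$ at some time $t_1$. By Proposition 1(a), the solution of (7) from $x=0$ has $|x(t_1)|>\delta$ for all small $\varepsilon$. This contradicts Definition 1(i).

(ii) Since $e^{\kappa r}w=\Phi_\kappa^2/4$, the function $V$ has a strict local minimum at $(\theta^\circ,0,0)$. Near that point, (10) gives $\dot V\le-cK$. LaSalle's principle yields asymptotic stability for (8), and Proposition 1(b) applies. The expansion follows from the implicit function theorem for $\nabla h+\frac\kappa2hr'[1\ \ 0]^\top=0$. The Hessian of $\Phi_\kappa$ at this solution is positive definite for small $\kappa$.

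(iii) Consider first the averaged system, with $t_0=0$. The variables $(\theta,k_1q,k_2v)$ solve (3) with torque

$$
-\big(k_1^2r_1\partial_1w+k_2^2r'w,\ \ k_2^2r\,\partial_2w\big),
$$

which is $O(\mu^2)$ on bounded sets. Their initial values are bounded uniformly in $\mu\le1$. By (4), there is a plant constant $\gamma>0$ such that

$$
\sqrt{\mathcal E(t)}\le e^{-\gamma t}\sqrt{\mathcal E(0)}+O(\mu^2)
$$

as long as $\theta$ stays in a given ball. Up to time $t_1=(2/\gamma)\ln(1/\mu)$, the angles move by at most $C\sqrt{\mathcal E(0)}+O(\mu^2t_1)$, where $C$ depends only on the plant. For small $\mu$ they therefore stay in a ball determined by $\rho$.

At time $t_1$ we have $\sqrt{\mathcal E}=O(\mu^2)$. Thus $q$ and $v$ are bounded, and $V\le L$ for some $L>w_*$ independent of $\mu$. The set $\{V\le L\}$ lies in the compact set $\{K+w\le L\}$. For small $\mu$, (10) gives $\dot V\le-cK$ there, so solutions approach the equilibria in $\{V\le L\}$. These satisfy $|\nabla w|\le\kappa L\max|r'|$. Since $\kappa=I_y\mu^2$, they tend to $x=0$ as $\mu\to0$.

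Choose $\eta>0$ such that $w_*+2\eta\le L$ and $K+w\le w_*+2\eta$ implies $|x|\le\delta/4$. For small $\mu$, all these equilibria have $V<w_*+\eta$. The compact set $\mathcal A=\{V\le w_*+2\eta\}$ is forward invariant for (8). By compactness, there is one time $T_1$ at which all averaged solutions from the initial set or from $\mathcal A$ satisfy $V<w_*+\eta$.

Now apply Proposition 1(a) on successive intervals of length $T_1$. For small $\varepsilon$, the true solution lies in $\mathcal A$ at the times $t_0+jT_1$, $j\ge1$, and satisfies $|x|\le\delta/2$ after $t_0+T_1$. By (6), $p$ and $\ell$ are then $O(\mu)$. ∎

**Remark 2.** Fixed gains also create remote traps. Let $h=\frac12|\theta-\theta_*|^2+h_*$ and $I_x\ne I_z$. On the line $\theta_2=\theta_{2*}$ we have $\partial_2\ln h=\partial_1\partial_2\ln h=0$ and $\partial_2^2\ln h>0$, while $\partial_1\ln h$ and $\partial_1^2\ln h$ vanish at infinity. The minima of the periodic function $r$ are nondegenerate. Hence $\Phi_\kappa$ has a nondegenerate local minimum near each sufficiently remote one, and Theorem 1(ii) applies to all of them.

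We now allow $k_1$ to grow, and we add a bounded measurable disturbance $\tau_d(t)$ to the torque (5). Proposition 1 no longer suffices, because the averaged system becomes arbitrarily stiff. We need Lyapunov estimates that are uniform in $k_1$. Define

$$
\Delta=\frac{k_2^2}{k_1}+\varepsilon k_1^2+\frac{\|\tau_d\|_\infty}{k_2}. \tag{11}
$$

The following is our main result.

**Theorem 2.** *In each case below there are $C,\lambda,\Delta_0>0$, independent of $k_1$, $\varepsilon$, $\tau_d$ and $t_0$, such that $\Delta\le\Delta_0$ and $|x(t_0)|\le\rho$ imply*

$$
|x(t)|\le Ce^{-\lambda(t-t_0)}|x(t_0)|+C\Delta\qquad\text{for all }t\ge t_0. \tag{12}
$$

*(i) Model G under Assumptions 1–4, with arbitrary $\rho,k_0>0$ and any $k_2\ge k_0$. The constants depend on $\rho$ and $k_0$, but not on $k_2$.*

*(ii) Model E under Assumptions 1–4, with arbitrary $\rho>0$ and any fixed $k_2\in(0,\bar k_2]$, where $\bar k_2>0$ depends on $\rho$.*

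*(iii) Either model under Assumptions 1 and 3, with any fixed $k_2>0$ and some $\rho>0$ depending on $k_2$.*

**Proof.** Taking $\Delta_0$ small, we may assume $k_1\ge\max\{1,k_2\}$.

*Step 1: Averaging with explicit dependence on the gains.* On any fixed ball, $f$ and $\partial_xf$ in (7) are $O(k_1)$. The same holds for the periodic function $F(s,x)=\int_0^s(f(u,x)-\bar f(x))\,du$ and for $\partial_xF$. The disturbance adds $O(\|\tau_d\|_\infty/k_2)$ to $\dot x$. The usual near-identity change of variables $\check x=x-\varepsilon F(t/\varepsilon,x)$ thus gives

$$
|\check x-x|=O(\varepsilon k_1),\qquad
\dot{\check x}=\bar f(\check x)+O\big(\varepsilon k_1^2+\|\tau_d\|_\infty/k_2\big).
$$

The term of (8) with coefficient $k_2^2/k_1$ is $O(\Delta)$. So, up to an additive perturbation $O(\Delta)$, $\check x$ solves the nominal system

$$
\begin{aligned}
\dot\theta_1&=k_1r_1q,&\dot q&=-d_1r_1q-k_1r_1\partial_1w,\\
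\dot\theta_2&=k_2b^\top Rv,&\dot v&=k_1r_1qAv-d_2Rv-k_2r\,\partial_2w\,b.
\end{aligned} \tag{13}
$$

It suffices to prove (12) for $\check x$ with $|\check x(t_0)|\le2\rho$, and to confine $\check x$ to a bounded set chosen before $\Delta_0$. By continuity, $x$ then remains within $O(\Delta)$ of $\check x$. We drop the accent. Derivatives are taken along (13) unless $\Delta$ appears.

*Step 2: The valley of the cost.* Under Assumptions 1–4, each function $w(\cdot,\theta_2)$ is radially unbounded, and all its critical points are nondegenerate minima. It therefore has exactly one critical point $\beta(\theta_2)$, which depends smoothly on $\theta_2$. Put

$$
\vartheta=\theta_1-\beta(\theta_2),\qquad W(\theta_2)=w(\beta(\theta_2),\theta_2).
$$

The derivative $W'=\partial_2w(\beta(\theta_2),\theta_2)$ vanishes only at $\theta_{2*}$, where $W''=\det\nabla^2w/\partial_1^2w>0$. Consequently, on each compact set $\mathcal K$ of angles,

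$$
\begin{gathered}
|\partial_1w|\asymp|\vartheta|,\qquad w-W\asymp\vartheta^2,\qquad|\partial_2w-W'|\le C|\vartheta|,\\
w-w_*\asymp\vartheta^2+W'^2\asymp|\theta-\theta_*|^2.
\end{gathered} \tag{14}
$$

Under Assumptions 1 and 3 alone, the implicit function theorem gives the same facts near $\theta_*$.

As is customary for mechanical systems, we make the energy strict by adding cross terms. The first is $X_1=q\,\partial_1w/k_1$, for which

$$
\begin{aligned}
\dot X_1&=-r_1(\partial_1w)^2-\frac{d_1r_1}{k_1}q\,\partial_1w+r_1q^2\partial_1^2w+\frac{k_2}{k_1}q\,(b^\top Rv)\,\partial_1\partial_2w\\
&\le-c\vartheta^2+Cq^2+C\frac{k_2}{k_1}|q||v|.
\end{aligned} \tag{15}
$$

The second cross term will use $W'$ in place of $\partial_2w$. This matters because the time derivative of $\partial_2w$ is of order $k_1$ for a nonseparable cost.

*Step 3: Model G.* Let $V_0=\frac12(q^2+v^2)+w-w_*$ and $X_2=vW'/k_2$. Choose $L$ so that $V_0\le L/4$ on $\{|x|\le2\rho\}$, and work on the compact set $\{V_0\le L\}$. There

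$$
\begin{aligned}
\dot V_0&=-d_1r_1q^2-d_2rv^2,\\
\dot X_2&=-rW'\partial_2w-\frac{d_2r}{k_2}vW'+rW''v^2\le-cW'^2+C(\vartheta^2+v^2).
\end{aligned}
$$

By (14) and (15), for small $\eta>0$ the function $\mathcal V=V_0+\eta X_1+\eta^2X_2$ satisfies

$$
\tfrac12V_0\le\mathcal V\le\tfrac32V_0,\qquad V_0\asymp|x|^2,\qquad|\nabla\mathcal V|\le C|x|,\qquad\dot{\mathcal V}\le-c|x|^2. \tag{16}
$$

These bounds are uniform in $k_2\ge k_0$ and $k_1\ge\max\{1,k_2\}$. Including the perturbation gives

$$
\dot{\mathcal V}\le-2\lambda\mathcal V+C\Delta\sqrt{\mathcal V}. \tag{17}
$$

For small $\Delta$, we obtain $\mathcal V\le\max\{3L/8,C\Delta^2\}<L/2$, so $V_0$ never reaches $L$. Integrating the inequality for $\sqrt{\mathcal V}$ proves (i). The same argument on a small neighborhood of the origin, with small $L$ and $\rho$, proves (iii) for Model G.

*Step 4: Model E near the valley.* The term $k_1r_1qAv$ in (13) is large. We remove it by setting $\xi=e^{-A\vartheta}v$. This change of variables does not involve the gains, so the perturbation remains $O(\Delta)$. We find

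$$
\dot\xi=\beta'\dot\theta_2A\xi-d_2e^{-A\vartheta}Re^{A\vartheta}\xi-k_2r\,\partial_2w\,e^{-A\vartheta}b.
$$

Let $\bar b$ and $\bar r$ denote $b$ and $r$ evaluated at $\beta(\theta_2)$. With constants depending only on $\mathcal K$,

$$
\begin{aligned}
\dot\theta_2&=k_2\bar b^\top R\xi+O(k_2|\vartheta||\xi|),\\
\dot\xi&=-d_2R\xi-k_2\bar r\,\partial_2w\,\bar b+O\big(|\vartheta||\xi|+k_2|\xi|^2+k_2|\vartheta||\partial_2w|\big).
\end{aligned} \tag{18}
$$

Now take $V_0=\frac12q^2+\xi^\top R\xi/(2\bar r)+w-w_*$. Then

$$
\dot V_0=-d_1r_1q^2-\frac{d_2}{\bar r}|R\xi|^2+O\big(|\vartheta||\xi|^2+k_2|\xi|^3+k_2|\partial_2w||\vartheta||\xi|\big).
$$

By (15), for each small $\eta>0$ there is $c_1>0$, independent of the gains, such that

$$
\tfrac d{dt}(V_0+\eta X_1)\le-c(q^2+\vartheta^2+|\xi|^2)
$$

on the region

$$
\theta\in\mathcal K,\qquad|\xi|\le1,\qquad|\vartheta|+k_2|\xi|+k_2|\partial_2w|\le c_1. \tag{19}
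$$

On this region, $X_2=\bar b^\top\xi\,W'$ satisfies

$$
\dot X_2=-k_2\bar rW'^2+O\big(|W'|(|\xi|+|\vartheta|)+|\xi|^2\big)\le-cW'^2+C(\vartheta^2+|\xi|^2),
$$

where the constants may now depend on $k_2$. For small $\eta_2>0$, the function $\mathcal V=V_0+\eta X_1+\eta_2X_2$ therefore satisfies (16) and (17) on (19), uniformly in $k_1$. This region contains a neighborhood of the origin, so the argument of Step 3 proves (iii) for Model E.

*Step 5: Model E from a large ball.* We show that solutions enter (19) and stay there. Choose $L$ with $\frac12q^2+w\le L$ on $\{|x|\le2\rho\}$, and set

$$
\mathcal K=\{w\le5L+2\},\qquad Y=\tfrac12q^2+w-W.
$$

Follow the solution as long as

$$
W\le L+2,\qquad Y\le4L,\qquad|\xi|\le\Xi+1, \tag{20}
$$

where $\Xi$ is specified below. The first two bounds imply $\theta\in\mathcal K$.

Along (13) we have $\dot Y=-d_1r_1q^2+(\partial_2w-W')\dot\theta_2$. For small $\eta$, the function $\zeta=(Y+\eta X_1)^{1/2}$ satisfies $Y/2\le\zeta^2\le3Y/2$ and $|\nabla(\zeta^2)|\le C\zeta$. From (14), (15) and (18),

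$$
\begin{aligned}
\dot\zeta&\le-c_2\zeta+C_2k_2|\xi|+O(\Delta),\\
\tfrac d{dt}|\xi|&\le(-2c_2+C_2\zeta)|\xi|+C_2k_2(1+|\xi|^2)+O(\Delta).
\end{aligned}
$$

Here $c_2,C_2$ depend on $\mathcal K$, but not on $\Xi$ or the gains. Put $\zeta_0=\sqrt{3L/2}$ and $\Xi=e^{C_2\zeta_0/c_2}\max_{|x|\le2\rho}|\xi|$. Integrating the two inequalities in turn gives, for small $k_2+\Delta$,

$$
\zeta(t)\le\zeta_0e^{-c_2(t-t_0)}+O(k_2+\Delta),\qquad
|\xi(t)|\le\Xi e^{-c_2(t-t_0)}+O(k_2+\Delta).
$$

For sufficiently small $\bar k_2$ and $\Delta_0$, the last two bounds in (20) are therefore never reached. Moreover, there is $t_1$, independent of the gains, such that after $t_0+t_1$ the solution lies in (19) and satisfies $Y+\xi^\top R\xi/(2\bar r)\le\frac14$.

Before that time, $\theta_2$ moves by $O(k_2+\Delta)$, so $W\le L+\frac14$. Hence $V_0(t_0+t_1)\le L-w_*+\frac12$. We may choose $\eta,\eta_2$ so small that $|\mathcal V-V_0|\le\frac14$ wherever (19) and (20) hold. Then (17) gives $\mathcal V\le L-w_*+\frac34$ from that time on, and so $W\le w\le L+1$. Thus the first bound in (20) is not reached either, and (17) holds for all $t\ge t_0+t_1$.

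If $|x(t_0)|$ is below the radius obtained in (iii), then (12) is already proved. Otherwise, boundedness on $[t_0,t_0+t_1]$ gives $|x(t)|\le C|x(t_0)|$ on that interval, and (17) yields (12). ∎

**Corollary 1.** *In each case of Theorem 2, fix $k_2$, let $\tau_d=0$ and take $k_1=\varepsilon^{-1/3}$. Then $x=0$ is $S$-PUAS, where $S$ is the whole state space in case (i) and the ball of radius $\rho$ in cases (ii) and (iii). The ultimate pointing error is $O(\varepsilon^{1/3})$.*

*In case (i), the choice $k_1=\varepsilon^{-3/7}$, $k_2=\varepsilon^{-1/7}$ gives ultimate pointing error $O(\varepsilon^{1/7})$ under any bounded disturbance. For both choices the exponential rate is independent of $\varepsilon$.*

**Proof.** The two choices give $\Delta=(1+k_2^2)\varepsilon^{1/3}$ and $\Delta=(2+\|\tau_d\|_\infty)\varepsilon^{1/7}$, respectively. Apply (12). ∎

**Remark 3.** The velocities in $x$ are normalized by the gains. Case (i) covers every bounded set of physical initial angles and velocities. Case (ii) covers every bounded set of initial angles and elevation rates with $\ell(t_0)=O(k_2)$, which includes starts from rest. The price of the uniform rate is an elevation rate oscillation of order $k_1$ and a torque of order $k_1/\varepsilon$.

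### 3.4 Global Stability with Bounded Torques

So far the parameters depend on the size of the initial set. To remove this dependence we change the law, keeping it periodic and memoryless. Consider, with $\theta\in\mathbb R^n$,

$$
\dot\theta=J(\theta)\omega,\qquad M(\theta)\dot\omega+\Gamma(\theta,\omega)+D(\theta)\omega=J(\theta)^\top\tau. \tag{21}
$$

We assume that all data are smooth and that:

- $J,M,D$ and their first derivatives are bounded;
- $M$, $D$ and $JJ^\top$ are symmetric and uniformly positive definite;
- $|\Gamma|\le C|\omega|^2$ and $\omega^\top(\dot M\omega-2\Gamma)=0$.

Both antenna models have these properties. We apply

$$
\tau_i=a(h)\cos\big(i\nu t+\psi(h)\big),\qquad i=1,\dots,n, \tag{22}
$$

where $a>0$ is $C^1$, and $\psi$ is $C^2$ with $\psi'>0$.

Placing the cost in the phase is due to Scheinker and Krstić (2014). Cost-dependent amplitudes appear in Grushkovskaya et al. (2018), and Lie brackets are combined with time-scale separation in Dürr et al. (2017). What we add is a global result in the presence of inertia, with no restriction on the growth rate of $h$.

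Let $X=(\theta-\theta_*,\omega)$. We call a fixed feedback *$\delta$-globally stabilizing* if for every $\rho>0$ there are $\rho',T_1$ such that, for all $t_0$, the bound $|X(t_0)|\le\rho$ implies

$$
|X(t)|\le\rho'\quad(t\ge t_0),\qquad|X(t)|\le\delta\quad(t\ge t_0+T_1),
$$

and if $\rho'=\delta$ is admissible for small $\rho$.

Write $\alpha=a\circ h$, $s=\psi\circ h$ and $|\omega|_M=(\omega^\top M\omega)^{1/2}$. The energy balance is $\frac d{dt}\frac12|\omega|_M^2=-\omega^\top D\omega+\tau^\top J\omega$. It provides plant constants $\gamma,c_0>0$ such that $\frac d{dt}|\omega|_M\le-\gamma|\omega|_M$ whenever $|\omega|_M\ge c_0\alpha(\theta)$. Since $|\dot\alpha|\le C|\nabla\alpha||\omega|_M$, the set

$$
\Omega=\{|\omega|_M\le c_0\alpha(\theta)\}
$$

is forward invariant when $\sup|\nabla\alpha|$ is small. Until a solution enters $\Omega$, its velocity decays exponentially and $\theta$ moves by at most $C|\omega(t_0)|$. As $\alpha$ is positive and continuous, the entry time is bounded on bounded sets of initial states.

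Next, define $z=\theta+JD^{-1}M\omega$ and $B=JD^{-1}J^\top$. The matrix $B$ is uniformly positive definite, and (21) gives

$$
\dot z=B(\theta)\tau+O(|\omega|^2). \tag{23}
$$

**Lemma 1.** *There is $\nu_0>0$, depending only on the plant, such that each $\nu\in(0,\nu_0]$ admits constants $c_*\in(0,1)$ and $C_*\ge1$ with the following property. Suppose $\alpha+|\nabla\alpha|\le c_*$ on $\mathbb R^n$, and let a solution lie in $\Omega$ at $t_0$. Put*

$$
T=2\pi/\nu,\qquad z_0=z(t_0),\qquad\alpha_0=\alpha(z_0),\qquad\chi=\alpha_0|\nabla s(z_0)|.
$$

*Then $\theta$ and $z$ stay in the ball $\mathcal B$ of radius $C_*\alpha_0$ about $z_0$ during $[t_0,t_0+T]$. If, in addition,*

$$
\begin{gathered}
\eta:=\alpha_0+\sup_{\mathcal B}\big(|\nabla\alpha|+\alpha_0^2\|\nabla^2s\|\big)\le c_*\chi,\qquad\chi\le c_*,\\
\alpha_0\chi\sup_{\mathcal B}\|\nabla^2h\|\le c_*|\nabla h(z_0)|,
\end{gathered} \tag{24}
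$$

*then*

$$
h(z(t_0+T))\le h(z_0)-\tfrac12T\alpha_0\chi|\nabla h(z_0)|. \tag{25}
$$

**Proof.** In this proof, numbered constants depend only on the plant, and the others may also depend on $\nu$.

In $\Omega$ we have $|\omega|+|\theta-z|\le C_1\alpha(\theta)$. Hence $|\alpha(\theta(t_0))-\alpha_0|\le c_*C_1\alpha(\theta(t_0))$ and $|\dot\alpha|\le Cc_*\alpha$. For small $c_*$ this gives $\alpha(\theta(t))\le2\alpha_0$ during the period. Thus $|\omega|+|\theta-z|\le2C_1\alpha_0$, which proves the first claim.

Let $\varphi_i=i\nu t+s(z_0)$ and $\tilde s=s(\theta)-s(z_0)$, and let $B_i$ be the columns of $B(z_0)$. By Taylor's formula and (24),

$$
\tilde s=\nabla s(z_0)^\top(\theta-z_0)+O(\eta)=O(\chi).
$$

Expanding (22) in (23) gives

$$
\dot z=\alpha_0\sum_iB_i(\cos\varphi_i-\tilde s\sin\varphi_i)+O\big(\alpha_0(\eta+\chi^2)\big). \tag{26}
$$

Integrating the leading term determines $z-z_0$ up to $O(\alpha_0\chi)$. Therefore

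$$
\Big|\tilde s-\alpha_0\sum_j\frac{\nabla s(z_0)^\top B_j}{j\nu}\big(\sin\varphi_j(t)-\sin\varphi_j(t_0)\big)\Big|\le2C_1\chi+C(\eta+\chi^2).
$$

Insert this in (26) and integrate over the period. Orthogonality of the sinusoids and the bound $\eta+\chi^2\le2c_*\chi$ yield

$$
\Big|z(t_0+T)-z_0+\frac{T\alpha_0^2}{2\nu}\sum_i\frac{B_iB_i^\top}i\nabla s(z_0)\Big|\le T\alpha_0\chi\,(C_2+Cc_*).
$$

The eigenvalues of $\sum_iB_iB_i^\top/i$ are at least a plant constant $c_3>0$, and $\nabla s$ is a positive multiple of $\nabla h$. Take $\nu_0=c_3/(2C_2+4)$ and then $Cc_*\le1$. We obtain

$$
\nabla h(z_0)^\top\big(z(t_0+T)-z_0\big)\le-T\alpha_0\chi|\nabla h(z_0)|,\qquad|z(t_0+T)-z_0|\le C\alpha_0\chi.
$$

By the last condition in (24), the second-order Taylor remainder of $h$ is at most $Cc_*\alpha_0\chi|\nabla h(z_0)|$. Decreasing $c_*$ proves (25). ∎

**Theorem 3.** *Consider (21) and (22) with $\nu\in(0,\nu_0]$, under Assumptions 1 and 2 on $\mathbb R^n$.*

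*(i) For every $\delta>0$ there is a positive nonincreasing function $\bar\sigma$ on $[0,\infty)$ with the following property. For every positive $C^1$ function $\sigma$ with $\sigma+|\sigma'|\le\bar\sigma$, the choice $a=\sigma^2$, $\psi'=1/\sigma$ is $\delta$-globally stabilizing and satisfies $|\tau_i|\le\delta$. Such functions $\sigma$ exist.*

*(ii) Suppose also that $\|\nabla^2h\|\le h_M$ and $|\nabla h|\ge h_m|\theta-\theta_*|$ everywhere, with $h_m>0$. Then there are $a_0,C>0$ such that, for all small $\varepsilon$, the law*

$$
\tau_i=a_0\varepsilon\cos\big(i\nu t+\sqrt h/\varepsilon\big)
$$

*is $C\varepsilon$-globally stabilizing.*

**Proof.** (i) Choose $\delta_1\in(0,1)$ so that $h\le h_*+2\delta_1$ implies $|\theta-\theta_*|\le\delta/4$. Let $\Lambda(y)\ge1$ be a nondecreasing upper bound for $|\nabla h|$ and $\|\nabla^2h\|$ on the unit neighborhood of $\{h\le y\}$. Let $g(y)\in(0,1]$ be a nonincreasing lower bound for $|\nabla h|$ on $\{h_*+\delta_1\le h\le y\}$. For a small $\delta_2\in(0,\delta_1]$, set

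$$
\bar\sigma(y)=\frac{\delta_2c_*\,g(y+1)}{10C_*\Lambda(y+1)^2}.
$$

One admissible function is $\sigma(y)=\frac12\int_y^\infty e^{-t}\int_t^{t+1}\bar\sigma(u)\,du\,dt$. Every admissible $\sigma$ gives $\alpha+|\nabla\alpha|\le3\bar\sigma(h)^2\Lambda(h)\le c_*$.

Consider one period in $\Omega$. Put $y_0=h(z_0)$, $\sigma_0=\sigma(y_0)$, $\Lambda=\Lambda(y_0)$ and $\sigma_1=\bar\sigma(\max\{y_0-1,0\})$. Then

$$
\sigma_0\le\sigma_1\le\frac{\delta_2c_*g(y_0)}{10C_*\Lambda^2}.
$$

The ball $\mathcal B$ has radius $C_*\sigma_0^2\le1$, and on it

$$
|h-y_0|\le C_*\Lambda\sigma_0^2\le\delta_2\sigma_0/10\le\delta_1. \tag{27}
$$

Hence $|\sigma'(h)|\le\sigma_1$ and $|\sigma(h)-\sigma_0|\le\sigma_0/2$ on $\mathcal B$. It follows that

$$
|\nabla\alpha|\le3\Lambda\sigma_0\sigma_1,\qquad\|\nabla^2s\|\le\frac{2\Lambda}{\sigma_0}+\frac{4\Lambda^2\sigma_1}{\sigma_0^2},
$$

and so $\eta\le10\Lambda^2\sigma_0\sigma_1\le c_*g(y_0)\sigma_0$. Since $\chi=\sigma_0|\nabla h(z_0)|$ and $\sigma_0\Lambda\le c_*$, all of (24) holds when $y_0\ge h_*+\delta_1$.

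Sample $h(z)$ once per period after the solution enters $\Omega$. By (27), each sample differs from the previous one by at most $\delta_1$. By (25), a sample $y\ge h_*+\delta_1$ is followed by a decrease of at least $\frac12T\sigma(y)^3g(y)^2$, which is bounded away from zero on bounded ranges of $y$.

The samples therefore never exceed the larger of the first sample and $h_*+2\delta_1$. They remain at most $h_*+2\delta_1$ after a number of periods that is uniform on bounded initial sets. Within each period, $|\omega|+|\theta-z_0|\le C\sup\alpha\le\delta/4$ for small $\delta_2$, and $|\tau_i|\le\sup\alpha\le\delta$. This proves uniform boundedness and convergence.

If $|X(t_0)|$ is small, then $|X|$ and $|z-\theta_*|$ are $O(|X(t_0)|)$ up to the entry into $\Omega$. The first sample is then below $h_*+\delta_1$, and $|X|\le\delta$ for all time.

(ii) Taylor's formula, evaluated at $\theta-\nabla h/h_M$, gives $|\nabla h|^2\le2h_M(h-h_*)$. Expanding about $\theta_*$ gives $h-h_*\le\frac12h_M|\theta-\theta_*|^2$. Thus

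$$
h-h_*\asymp|\nabla h|^2\asymp|\theta-\theta_*|^2
$$

on all of $\mathbb R^n$, and $\sqrt h$ has bounded gradient and Hessian.

Here $\chi=a_0|\nabla\sqrt h(z_0)|$, so $\chi\le c_*$ for small $a_0$. Moreover $\eta=O(\varepsilon)$ and $\chi^2\asymp(h(z_0)-h_*)/h(z_0)$. The last condition in (24) follows from $a_0^2\varepsilon h_M\le2c_*\sqrt{h_*}$.

Consequently, for small $\varepsilon$, (24) holds whenever $h(z_0)-h_*\ge C\varepsilon^2$. Below that level, $z$ moves by $O(\varepsilon)$ in a period and $h(z)$ changes by $O(\varepsilon^2)$. The sampling argument of (i) completes the proof. ∎

## 4. Numerical Example

The values in this section are computed from the formulas above, not from simulations. Wang et al. (2025) use Model E with $I_x=0.0833$, $I_y=0.3083$, $I_z=0.15$, gains $k_1=0.2$ and $k_2=0.1$, and

$$
h=\tfrac12|\theta-\theta_*|^2+0.2,\qquad\theta_{1*}=\pi/4.
$$

Then $\kappa\approx0.0771$ and $r'\approx5.338\sin2\theta_1$. At the nearby minimizer of $\Phi_\kappa$, the elevation error $\theta_{1e}$ solves

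$$
\theta_{1e}=-0.2057\,\big(0.2+\tfrac12\theta_{1e}^2\big)\cos2\theta_{1e}.
$$

Hence $\theta_{1e}\approx-0.041$ rad, or about $-2.4^\circ$. This offset does not vanish as $\varepsilon\to0$. With $k_1=2$ and the same $k_2$, it falls to about $-0.024^\circ$.

## 5. Conclusion

With fixed gains, the multiplicative seeker (5) locally minimizes $he^{\kappa r/2}$ instead of $h$. Raising the elevation gain with the dither frequency suppresses this bias without loss of exponential rate. Under Assumptions 1–4 the result is semi-global in the normalized variables, provided the azimuth gain is small in Model E. A phase-modulated law with bounded torque gives global practical stability under Assumptions 1 and 2 alone.

Two limitations remain. Attenuation of large disturbances is proved only for Model G, and the global law slows down as the required accuracy increases. We do not know whether a memoryless law can be global and also keep a rate independent of the accuracy.
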